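\documentclass[10pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\X{\mathcal X}
\def\A{\mathcal A}
\def\HJ{\mathcal H}
\def\T{\mathcal T}
\def\Res{\mathcal S}
\def\one{\mathbf 1}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}

\title{\Large\bf Mesh Resonance and Strong Convergence of the Density\\ in Dynamic Optimal Transport on Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks on which triangular meshes the density computed by the staggered finite-element scheme for dynamic optimal transport (DOT) converges in norm.
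The answer can depend on the direction of the diagonals of a square grid.
For any two distinct smooth positive densities on the flat torus, the $L^2$ error is $O(h)$ if the diagonals are parallel, while the $L^1$ error stays bounded away from zero if they alternate.
On a general closed surface with a patchwise periodic mesh, we identify the first-order term of the discrete cost and the oscillations of the density through a cell problem over the kernel of a skew-symmetric matrix.
This yields a parity law: for almost every simplicial pattern with an even number of vertices per period, the density fails to converge, and locally a fixed fraction of the vertices loses all its mass in the limit.
Finally, we show that a vanishing congestion parameter $\theta$ restores $L^2$ convergence on all quasi-uniform meshes when $\theta/h\to\infty$, and that this threshold is sharp.

\medskip\noindent
{\bf MSC codes:} 49Q22, 65M12, 65M60, 35B27
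\end{abstract}

\section{Introduction}
The formulation of Benamou and Brenier \cite{bb} turns quadratic optimal transport into a convex problem for a time-dependent density and its momentum.
Lavenant, Claici, Chien, and Solomon \cite{lccs} discretized this problem on triangulated surfaces, with densities on vertices and momenta on triangles.
Chen, Lin, and Zhou \cite{clz} proved that the discrete problem always has a Karush--Kuhn--Tucker (KKT) point, and designed a second-order cone method that converges to one.

The main reason to solve the dynamic problem is to obtain the intermediate density.
Accordingly, accuracy is measured in \cite[Section 6.1]{clz} by the $L^2$ and $L^\infty$ errors of this density, and a small congestion penalty is recommended in \cite[Section 6.3]{clz} as a way to gain speed without losing accuracy.
This raises the question studied here.
\emph{On which meshes, and for which congestion parameters, does the exact solution of the discrete problem approach the true density in norm?}

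\subsection{Related works}
Lavenant \cite{lav} proved weak convergence for a class of schemes that includes the spatial discretization of \cite{lccs}.
Rates for the cost and the potential were obtained by Natale and Todeschi \cite{nt} for finite volumes, and by Ishida and Lavenant \cite{il} for a monotone scheme.
These estimates do not control the density in norm, because the action is not strictly convex.
Oscillating densities were observed numerically for related schemes in \cite{nt,nt2}, and for $L^1$ transport in \cite{fdcp}.
We know of no proof that they survive refinement, and of no description of the meshes that produce them.

Gladbach, Kopfer, Maas, and Portinale \cite{gkm,gkmp} showed that a periodic mesh can change the limit of a discrete transport cost, and found the corresponding cell problem.
For the present scheme the limit is the correct one, and the oscillations are decided at higher order.
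For linear advection, nonconstant periodic null vectors of a scheme appear as an obstruction to improved accuracy in the work of Bakhvalov and Surnachev \cite{bs}.
Null vectors of this kind play the central role below.
We also use the duality gap argument found in \cite{nt,il}, a discrete form of two-scale convergence \cite{allaire}, and a commutator estimate in the manner of DiPerna and Lions \cite{dl}.

\subsection{Motivation and obstacles}
The truncation error of the discrete Hamilton--Jacobi constraint differs between neighboring vertices.
The density is the multiplier of this constraint, so the optimizer gains by moving mass to the vertices where that error is largest.
If the resulting pattern is almost invisible to the discrete continuity equation, an arbitrarily small truncation error can cause an error of order one in the density.

To make this rigorous, one has to construct nonnegative oscillating densities that satisfy the discrete continuity equation exactly and cost less than they gain.
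The admissible patterns form the kernel of a matrix that depends on the velocity.
The rank of this matrix may jump, so the optimal pattern is in general only measurable.
Proving convergence has a different difficulty: the energy controls only the momentum, and passing to the density loses a factor $h^{-1}$.

\subsection{Contributions}
We consider smooth positive geodesics and time steps of size $O(h)$.
All statements hold for every discrete minimizer.

\paragraph{Cell problem}
On patchwise periodic meshes with $\theta/h\to\kappa<\infty$, we compute the term of order $h$ in the cost and characterize the limiting oscillations.
For $\kappa>0$, this gives a necessary and sufficient condition for convergence in norm (Theorem~\ref{thm:cell}).

\paragraph{Parity}
An even number of vertices per period generically destroys convergence.
Among periodic perturbations of the regular lattice, we determine exactly which periods are degenerate in this way (Theorem~\ref{thm:parity}).

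\paragraph{Uniform meshes}
Without congestion, the density converges at rate $h$ on a grid with parallel diagonals (Theorem~\ref{thm:parallel}).
With alternating diagonals, it fails to converge for every nonconstant smooth geodesic on the flat torus, although the cost is second-order accurate (Theorem~\ref{thm:jack}).

\paragraph{Congestion}
On every quasi-uniform mesh, the $L^2$ error is $O(\sqrt\theta+h/\theta)$ (Theorem~\ref{thm:cong}).
By the first two contributions, the condition $\theta/h\to\infty$ cannot be weakened.

\subsection{Organization}
Section~\ref{sec:pre} recalls the scheme, and Section~\ref{sec:anal} develops estimates that need no periodicity.
Section~\ref{sec:cell} derives the cell problem, which is analyzed in Section~\ref{sec:parity}.
Section~\ref{sec:uniform} treats the two uniform meshes, and Section~\ref{sec:con} concludes.

\section{Notation and preliminaries}\label{sec:pre}
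Throughout, $h$ is sufficiently small.
The letter $C$ and the symbol $O(\cdot)$ refer to constants that may depend on the geodesic and on the family of meshes, but not on $h$ or $\theta$.
We write $\one$ for a vector of ones, and $H[e]:=e^\top He$ for a symmetric matrix $H$.

\subsection{DOT on smooth surfaces}
Let $\X$ be a smooth closed connected surface in $\R^3$, or a flat square torus, and set $\Omega:=[0,1]\times\X$.
We fix a \emph{smooth geodesic}, that is, functions $\rho,\phi\in C^\infty(\Omega)$ with $\rho>0$, $\int_\X\rho(t,\cdot)=1$, and
\begin{equation}\label{eq:geo}
\partial_t\rho+\dv(\rho\nabla\phi)=0,\qquad \partial_t\phi+\tfrac12|\nabla\phi|^2=0 .
\end{equation}
Then $\rho$ is the displacement interpolation between $\rho_0:=\rho(0,\cdot)$ and $\rho_1:=\rho(1,\cdot)$.
On any $\X$, a smooth positive $\rho_0$ and a smooth initial potential of small $C^2$ norm generate a smooth geodesic.
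On the flat torus, any two smooth positive probability densities are joined by one \cite{cordero}.

\subsection{Finite-element discretization}
We consider shape-regular meshes with vertex set $V\subset\X$ and a set $T$ of flat triangles with diameters in $[h/C,Ch]$.
We assume that the closest-point projection is a homeomorphism from the mesh onto $\X$, and use it to identify the two.
This changes lengths and areas by factors $1+O(h^2)$ and tilts tangent planes by $O(h)$ \cite{dziuk}.
Nodal vectors are identified with piecewise linear functions.
The nodal interpolant of a smooth function $\xi$ satisfies $\nabla I\xi=\nabla\xi+O(h)$, and the Poincar\'e and inverse inequalities hold with uniform constants.

Following \cite{clz}, $|f|$ is the area of $f\in T$, $T_v$ is the set of triangles containing $v$, and $|v|:=\frac13\sum_{f\in T_v}|f|$.
The time step is $\tau:=1/N\le Ch$, and $t_k:=k\tau$.
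Potentials $\psi_{k,v}$ and momenta $m_{k,f}$ carry integer indices $k=0,\dots,N$.
Densities $\lambda_{k,v}$ carry indices $k=\frac12,\dots,N-\frac12$, with the convention $\lambda_{-1/2}=\lambda_{N+1/2}=0$.
Set
\[
(\A_t\psi)_k:=\frac{\psi_{k+1/2}-\psi_{k-1/2}}{\tau},\qquad
\bar\lambda_k:=\frac{\lambda_{k-1/2}+\lambda_{k+1/2}}2,\qquad
\hat\lambda_{k,f}:=\frac13\sum_{v\in f}\bar\lambda_{k,v}.
\]
At a fixed time, $(\cdot,\cdot)$ and $|\cdot|_p$ are the inner product and the $\ell^p$ norms with weights $|v|$ or $|f|$.
Their space-time versions, with the additional weight $\tau$, are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$, and $\|\cdot\|:=\|\cdot\|_2$.
Smooth functions inside these expressions are sampled at the nodes.

The discrete data $\mu_0,\mu_N\ge0$ have unit mass and satisfy
\begin{equation}\label{eq:data}
|\mu_0-\rho_0|_\infty+|\mu_N-\rho_1|_\infty\le Ch^{\alpha},
\end{equation}
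where $\alpha=1$, except in Section~\ref{sec:uniform}, where $\alpha=2$.
Normalized nodal values satisfy \eqref{eq:data} with $\alpha=2$.
Dual cell averages satisfy it with $\alpha=1$, and with $\alpha=2$ on flat meshes with centrally symmetric dual cells.
Define
\[
\ell(\psi):=(\psi_N,\mu_N)-(\psi_0,\mu_0),\qquad
\HJ(\psi)_{k,v}:=(\A_t\psi)_{k,v}+\frac1{12|v|}\sum_{\pm}\sum_{f\in T_v}|f|\,|\nabla\psi_{k\pm1/2,f}|^2 .
\]
By \eqref{eq:geo}, $\HJ(I\phi)=O(h)$.
If $\alpha=2$, then $\ell(I\phi)=\frac12W_2^2(\rho_0,\rho_1)+O(h^2)$.

The problem solved in \cite{clz} is to maximize $\ell(\varphi)$ subject to $\HJ(\varphi)\le0$.
With a congestion parameter $\theta>0$, it is to maximize $\ell(\varphi)-\frac1{2\theta}\|\varrho\|^2$ subject to $\HJ(\varphi)\le\varrho$.
The computed density is the multiplier $\lambda$ of the inequality.
We call $(\lambda,m)$ \emph{feasible} if $\lambda\ge0$ and
\begin{equation}\label{eq:ce}
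\langle\lambda,\A_t\zeta\rangle+\langle m,\nabla\zeta\rangle=\ell(\zeta)\qquad\text{for all }\zeta .
\end{equation}
Each $\lambda_k$ then has unit mass.
For $\theta\ge0$, the KKT system says that $(\lambda,\hat\lambda\nabla\varphi)$ is feasible and that $\HJ(\varphi)\le\theta\lambda$, with equality where $\lambda>0$.
We work with the minimizers, among feasible pairs, of
\[
J(\lambda,m):=\tau\sum_{k,f}|f|\frac{|m_{k,f}|^2}{2\hat\lambda_{k,f}}+\frac\theta2\|\lambda\|^2 ,
\]
where $0/0:=0$ and a positive number divided by zero is $+\infty$.
The minimum value is denoted by $J_h$.

\section{Analysis of the discretized DOT problem}\label{sec:anal}
For any potential $\psi$ and any feasible pair with $J<\infty$, expanding the square and using \eqref{eq:ce} with $\zeta=\psi$ gives
\begin{equation}\label{eq:gap}
\begin{aligned}
J(\lambda,m)&=\ell(\psi)+R^\psi(\lambda,m)-\langle\HJ(\psi),\lambda\rangle+\tfrac\theta2\|\lambda\|^2,\\
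R^\psi(\lambda,m)&:=\tau\sum_{k,f}|f|\frac{|m_{k,f}-\hat\lambda_{k,f}\nabla\psi_{k,f}|^2}{2\hat\lambda_{k,f}} .
\end{aligned}
\end{equation}
At a KKT point $(\varphi,\lambda)$, the choice $\psi=\varphi$ shows that every feasible pair costs at least $\ell(\varphi)-\frac\theta2\|\lambda\|^2=J(\lambda,\hat\lambda\nabla\varphi)$.
Thus the density computed in \cite{clz} is a minimizer.
From now on, $(\lambda,m)$ denotes an arbitrary minimizer.

We next construct competitors.
Call $\psi$ \emph{admissible} if $\nabla\psi_k=\nabla\phi(t_k,\cdot)+O(h)$ uniformly.
For such a $\psi$, define
\[
B_k^\psi(w,\zeta):=\sum_f|f|\Big(\frac13\sum_{v\in f}w_v\Big)\nabla\psi_{k,f}\cdot\nabla\zeta_f ,\qquad w,\zeta\in\R^V,
\]
and, for a staggered vector $r$,
\begin{equation}\label{eq:T}
\T^\psi(r,\zeta):=\langle r,\A_t\zeta\rangle+\langle\hat r\nabla\psi,\nabla\zeta\rangle
=\sum_{k=0}^N\Big[(r_{k-1/2}-r_{k+1/2},\zeta_k)+\tau B^\psi_k(\bar r_k,\zeta_k)\Big].
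\end{equation}
We say that $r$ has \emph{residual} $\varepsilon$ with respect to $\psi$ if, for all $\zeta$,
\[
|\T^\psi(r,\zeta)-\ell(\zeta)|\le\varepsilon\big(\|\zeta\|_1+|\zeta_0|_1+|\zeta_N|_1+\|\nabla\zeta\|\big).
\]

\begin{proposition}\label{prop:cons}
Let $\psi$ be admissible.
\begin{enumerate}
\item[(i)] Uniformly for $\xi$ in a bounded subset of $C^2(\X)$,
\[
B_k^\psi(\xi,\zeta)=-\big(\dv(\xi\nabla\phi(t_k)),\zeta\big)+O(h)(|\zeta|_1+|\nabla\zeta|_1).
\]
\item[(ii)] Let $\alpha\in\{1,2\}$. Suppose that \eqref{eq:data} holds and that, for all $k$ and $\zeta$,
\begin{equation}\label{eq:cons}
B_k^\psi(\rho(t_k),\zeta)=(\partial_t\rho(t_k),\zeta)+O(h^\alpha)(|\zeta|_1+|\nabla\zeta|_1).
\end{equation}
Then $\rho$ has residual $Ch^\alpha$. In particular, $\rho$ always has residual $Ch$.
\end{enumerate}
\end{proposition}

\begin{proof}
Up to $O(h)|\nabla\zeta|_1$, the left-hand side in (i) equals $\int_\X\xi\nabla\phi\cdot\nabla\zeta=-\int_\X\dv(\xi\nabla\phi)\zeta$.
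Replacing the last integral by the nodal sum costs $O(h)(|\zeta|_1+|\nabla\zeta|_1)$.
This proves (i), and hence \eqref{eq:cons} with $\alpha=1$.

For (ii), take $r=\rho$ in \eqref{eq:T}.
For $0<k<N$, we have $\bar r_k=\rho(t_k)+O(\tau^2)$ and $r_{k+1/2}-r_{k-1/2}=\tau\partial_t\rho(t_k)+O(\tau^3)$.
These terms therefore sum to $O(h^\alpha)(\|\zeta\|_1+\|\nabla\zeta\|)$.
For $k=0$, write $\bar r_0=\frac12\rho_0+\tau\xi$ with $\xi$ bounded in $C^2$.
By \eqref{eq:cons} and (i), the part of $\T^\psi-\ell$ involving $\zeta_0$ is
\[
\big(\mu_0-\rho(\tfrac\tau2)+\tfrac\tau2\partial_t\rho(0),\zeta_0\big)
+O(\tau h^\alpha)(|\zeta_0|_1+|\nabla\zeta_0|_1)+O(\tau^2)(|\zeta_0|_1+h|\nabla\zeta_0|_1).
\]
Since $\tau|\nabla\zeta_0|_1\le C\|\nabla\zeta\|$, this is $O(h^\alpha)(|\zeta_0|_1+\|\nabla\zeta\|)$.
The case $k=N$ is symmetric.
\end{proof}

The next result corrects a density with a small residual to an exactly feasible one.

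\begin{proposition}\label{prop:repair}
Let $\psi$ be admissible, and let $r$ with $C^{-1}\le r\le C$ have a sufficiently small residual $\varepsilon$.
Then there is a feasible pair $(\lambda',m')$ with $\|\lambda'-r\|_\infty\le8\varepsilon$ and $R^\psi(\lambda',m')=O(\varepsilon^2)$.
\end{proposition}

\begin{proof}
By the Hahn--Banach theorem, $\T^\psi(r,\zeta)-\ell(\zeta)=\langle a,\zeta\rangle+\langle b,\nabla\zeta\rangle$ with $\|b\|\le\varepsilon$ and $\tau\sum_k|a_{k,v}|\le4\varepsilon$ for every $v$.
Let $a^\circ$ be the mean of $a_0,\dots,a_N$.
Then $|a^\circ|_\infty\le4\varepsilon$, and the choice $\zeta\equiv1$ gives $(a^\circ,1)=0$.
Set $s_{j+1/2}:=\tau\sum_{k\le j}(a_k-a^\circ)$ and $\lambda':=r+s$.
Then $\|s\|_\infty\le8\varepsilon$, and summation by parts gives $\langle s,\A_t\zeta\rangle=-\langle a-a^\circ,\zeta\rangle$.
Consequently,
\[
\T^\psi(\lambda',\zeta)-\ell(\zeta)=\langle a^\circ,\zeta\rangle+\langle b+\hat s\nabla\psi,\nabla\zeta\rangle .
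\]
By the Poincar\'e inequality, this functional is bounded by $C\varepsilon\|\nabla\zeta\|$.
It therefore equals $\langle d,\nabla\zeta\rangle$ for some $d$ with $\|d\|\le C\varepsilon$.
Since $\hat\lambda'$ is bounded away from zero, $m':=\hat\lambda'\nabla\psi-d$ has the required properties.
\end{proof}

A first consequence concerns the congestion penalty.

\begin{theorem}\label{thm:cong}
For $0<\theta\le1$, one has $\|\lambda-\rho\|\le C(\sqrt\theta+h/\theta)$.
\end{theorem}

\begin{proof}
Let $\xi$ solve $\partial_t\xi+\nabla\phi\cdot\nabla\xi=\rho$ with $\xi(0)=0$, and set $\psi:=I(\phi+\theta\xi)$.
Then $\HJ(\psi)=\theta\rho+E$ with $E=O(h+\theta^2)$.
Propositions~\ref{prop:cons} and~\ref{prop:repair}, applied with $I\phi$, give a feasible pair with $\lambda'=\rho+O(h)$ and $R^{I\phi}(\lambda',m')\le Ch^2$.
Hence $R^\psi(\lambda',m')\le C(h^2+\theta^2)$.
Inserting \eqref{eq:gap} into $J(\lambda,m)\le J(\lambda',m')$ yields
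\[
\tfrac\theta2\|\lambda-\rho\|^2\le C(h^2+\theta^2)+\langle E,\lambda-\lambda'\rangle
\le C(h^2+\theta^2)+C(h+\theta^2)(\|\lambda-\rho\|+h).
\]
Solving this quadratic inequality completes the proof.
\end{proof}

\section{Periodic meshes and the cell problem}\label{sec:cell}
A \emph{pattern} is a $\Z^2$-periodic triangulation of $\R^2$.
Its vertices $y_v$ fall into $n$ classes modulo $\Z^2$, with representatives $y_1,\dots,y_n$, and $[v]$ denotes the class of $v$.
Let $\chi_v$ be the hat functions of the pattern.
For $u\in\R^2$, set
\[
a_{[v]}:=\int\chi_v,\qquad \omega_{vw}(u):=\int\chi_v\,u\cdot\nabla\chi_w .
\]
Then $\sum_ia_i=1$.
Integration by parts and exactness on affine functions give
\begin{equation}\label{eq:omega}
\omega_{vw}=-\omega_{wv},\qquad\sum_w\omega_{vw}=0,\qquad\sum_w\omega_{vw}\,y_w=a_{[v]}u .
\end{equation}
For a symmetric matrix $H$ and any vertex $v$ of class $i$, define
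\begin{equation}\label{eq:Kb}
K_{ij}(u):=\sum_{[w]=j}\omega_{vw}(u),\qquad b_i(u,H):=\frac12\sum_w\omega_{vw}(u)\,H[y_w-y_v].
\end{equation}
By \eqref{eq:omega}, $K$ is skew-symmetric, $K\one=0$, and $b\cdot\one=0$.
We call $(u,H)$ \emph{resonant} if $b$ is not orthogonal to $\ker K$.

A family of meshes is \emph{patchwise periodic} if there are finitely many smooth charts $F:U\to\X$, each equipped with a pattern, that have two properties.
First, the sets $F(U)$ are disjoint and cover $\X$ up to a null set.
Second, near the image of any compact subset of $U$ and for small $h$, the mesh is obtained by applying $y\mapsto F(hy)$ to the vertices of the pattern.
No structure is required along the seams.
For example, uniformly subdividing a fixed mesh and projecting the new vertices to $\X$ gives such a family.

In a chart, let $u$ be the coordinate vector of $\nabla\phi$, let $H$ be the matrix of the Riemannian Hessian $\Hess\phi$, and let $\gamma$ be the area element.
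In this way $K$ and $b$ become functions defined almost everywhere on $\Omega$.
Let $\Res\subset\Omega$ be the set where $(u,H)$ is resonant.
For $\kappa\ge0$, the \emph{cell problem} at a point of $\Omega$ is
\begin{equation}\label{eq:cell}
E_\kappa:=\min\Big\{\Phi(r):=\frac\kappa2\sum_ia_ir_i^2-b\cdot r\ \Big|\ r\in\R^n_+,\ a\cdot r=\rho,\ Kr=0\Big\}.
\end{equation}
The vector $\rho\one$ is feasible and represents the absence of oscillations.

\subsection{Local expansions}
The estimates in this subsection are uniform on compact subsets of a chart.
We use the same letter for a vertex of the pattern and its image.
On a triangle $f$, the product $\nabla I\phi\cdot\nabla\zeta$ equals the coordinate derivative of $\zeta$ along $u$, up to $O(h)|\nabla\zeta_f|$.
Therefore
\begin{equation}\label{eq:local}
\frac13\sum_{f\in T_v}|f|\,\nabla(I\phi)_{k,f}\cdot\nabla\zeta_f
=h\gamma\sum_w\omega_{vw}(u)\zeta_w+O(h^3)\max_{f\in T_v}|\nabla\zeta_f|,
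\end{equation}
where $\gamma$ and $u$ may be evaluated anywhere within distance $O(h)$ of $(t_k,v)$.

\begin{proposition}\label{prop:defect}
At a vertex $v$ of class $i$, one has $\HJ(I\phi)_{k,v}=h\,b_i(t_k,v)/a_i+O(h^2)$.
\end{proposition}

\begin{proof}
At a fixed time, write $\phi=L+q$ near $v$, where $L(x):=\phi(v)+\nabla\phi(v)\cdot(x-v)$ is affine in the ambient space.
On $f\in T_v$, the vector $\nabla IL$ is the orthogonal projection of $\nabla\phi(v)$ onto the plane of $f$.
Thus $|\nabla IL|^2=|\nabla\phi(v)|^2+O(h^2)$.
The Riemannian Hessian of $L|_\X$ vanishes at $v$, since $\nabla\phi(v)$ is tangent there.
Moreover, $q$ vanishes at $v$ together with its differential.
Hence $q(w)=\frac12h^2H[y_w-y_v]+O(h^3)$ at the neighbors $w$ of $v$, and $\nabla Iq=O(h)$.
It follows that
\[
\tfrac12|\nabla I\phi|^2=\tfrac12|\nabla\phi(v)|^2+\nabla I\phi\cdot\nabla Iq+O(h^2)\qquad\text{on }T_v .
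\]
Average over $T_v$, using \eqref{eq:local} with $\zeta=Iq$ and $|v|=h^2\gamma a_i(1+O(h))$.
The time discretization is centered, so it contributes $O(\tau^2)$, and \eqref{eq:geo} completes the proof.
\end{proof}

Next we show that oscillations in $\ker K$ have a small residual.
Let $Z:(0,1)\times U\to\R^n$ be smooth and supported in a fixed compact set, with $|Z|\le C$ and $a\cdot Z=0$.
It may depend on $h$.
The \emph{cell} $p\in\Z^2$ consists of the vertices $(i,p):=F(h(y_i+p))$, $i=1,\dots,n$.
For $v=(i,p)$, set
\begin{equation}\label{eq:z}
z_{k,v}:=\frac{h^2\gamma(hp)a_i}{|v|}Z_i(t_k,hp)=Z_i(t_k,hp)+O(h).
\end{equation}
Then $z$ has zero mass in every cell.
For a sufficiently large constant $C_1$ and a space-time point $q$, let
\[
\varpi(q):=\sup_{|q'-q|\le C_1h}\big(h|DZ(q')|+|K(q')Z(q')|\big),
\]
where $D$ is the space-time derivative.

\begin{proposition}\label{prop:osc}
One has $|\T^{I\phi}(z,\zeta)|\le C(h+\|\varpi\|_{L^2})\|\nabla\zeta\|$ for all $\zeta$.
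\end{proposition}

\begin{proof}
At each time, write $\zeta(i,p)=\sigma(p)+\zeta'(i,p)$ with $\sigma(p):=\zeta(1,p)$.
Let $g_k(p)$ be the maximum of $|\nabla\zeta_k|$ within a fixed number of cells of $p$.
Then $\zeta'$ and the differences of $\sigma$ between nearby cells are $O(hg)$.
Call a term \emph{negligible} if it is bounded by $C\tau h^2\sum_{k,p}(h+\varpi)g$.
Here and below, $\varpi$ stands for its infimum over the space-time cell $(k,p)$, which suffices because $C_1$ is large.
By the Cauchy--Schwarz inequality, negligible terms obey the asserted bound.

Since $z$ has zero mass in each cell, $\langle z,\A_t\zeta\rangle=\langle z,\A_t\zeta'\rangle$.
Summation by parts in time shows that this is negligible.
By \eqref{eq:local} and \eqref{eq:z}, the spatial part of $\T^{I\phi}$ equals, up to a negligible term,
\begin{equation}\label{eq:Q}
\tau h\sum_{k,p}\sum_{i,j,d}Q_{ijd}(p)\,\zeta_k(j,p+d),\qquad
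Q_{ijd}(p):=\big(\gamma Z_i\,\omega_{(i,0),(j,d)}(u)\big)(t_k,hp),
\end{equation}
where $d$ runs over a finite subset of $\Z^2$.
The coefficients $Q$ change by $O(h+\varpi)$ between nearby cells.
Moreover, \eqref{eq:omega} and $a\cdot Z=0$ give
\begin{equation}\label{eq:moments}
\sum_{j,d}Q_{ijd}=0,\qquad
\sum_{i,d}Q_{ijd}=-\gamma(KZ)_j,\qquad
\sum_{i,j,d}Q_{ijd}\,d=\gamma\sum_j(KZ)_j\,y_j .
\end{equation}
In \eqref{eq:Q}, the coefficient of $\zeta'(j,p)$ is $\sum_{i,d}Q_{ijd}(p-d)$.
It is $O(h+\varpi)$ by the second identity in \eqref{eq:moments}, so the contribution of $\zeta'$ is negligible.

By the first identity, we may replace $\sigma(p+d)$ by $\sigma(p+d)-\sigma(p)$.
Expand this difference along a lattice path that depends only on $d$.
After shifting $p$, the coefficient of the forward difference of $\sigma$ at $p$ in the direction $l\in\{1,2\}$ is $\sum_{i,j,d}Q_{ijd}(p)d_l+O(h+\varpi)$.
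This is $O(h+\varpi)$ by the third identity, so the contribution of $\sigma$ is negligible as well.
\end{proof}

\subsection{The first-order limit}
Consider the measures $\tau\sum_k\sum_{[v]=i}|v|\lambda_{k,v}\delta_{(t_k,v)}$ in each chart.
We call $r=(r_1,\dots,r_n)$ a \emph{profile} if, along a subsequence, these measures converge to $a_ir_i$ times the volume measure, when tested with continuous functions compactly supported in $(0,1)\times F(U)$.
Let $a_{\min}$ be the smallest of the numbers $a_i$ over all charts.

\begin{theorem}\label{thm:cell}
Let the meshes be patchwise periodic, and let $\theta/h\to\kappa\in[0,\infty)$. Then
\begin{equation}\label{eq:expansion}
J_h=\ell(I\phi)+h\int_\Omega E_\kappa+o(h).
\end{equation}
Every subsequence has a further subsequence with a profile, and every profile solves \eqref{eq:cell} almost everywhere. Moreover:
\begin{enumerate}
\item[(i)] If $\kappa>0$, the solution $r$ of \eqref{eq:cell} is unique, and $\|\lambda-\rho\|^2\to\int_\Omega\sum_ia_i(r_i-\rho)^2$.
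This limit is zero if $\Res$ is a null set. Otherwise, $\liminf\|\lambda-\rho\|_1>0$.
\item[(ii)] If $\kappa=0$, every profile has a vanishing component at almost every point of $\Res$, and
\[
\liminf_{h\to0}\|\lambda-\rho\|_1\ge2a_{\min}\int_\Res\rho .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $R:=R^{I\phi}$.
Since $\HJ(I\phi)=O(h)$ on the whole mesh, Proposition~\ref{prop:defect} shows that $b$ is bounded.

\emph{Step 1: compactness.}
The competitor obtained by applying Proposition~\ref{prop:repair} to $\rho$ gives $J_h\le\ell(I\phi)+Ch$.
Hence $R(\lambda,m)\le Ch$ by \eqref{eq:gap}.
By \eqref{eq:ce} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:approx}
|\T^{I\phi}(\lambda,\zeta)-\ell(\zeta)|\le C\sqrt h\,\|\nabla\zeta\|_\infty .
\end{equation}
Given a smooth $\eta$, solve $\partial_t\xi+\nabla\phi\cdot\nabla\xi=\eta$ and take $\zeta=I\xi$.
This gives
\[
\langle\lambda,\eta\rangle\to\int_\X\xi(1)\rho_1-\int_\X\xi(0)\rho_0=\int_\Omega\eta\rho .
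\]
Thus $\lambda$ converges weakly to $\rho$.
The measures of the individual classes are nonnegative, so profiles exist along subsequences and satisfy $r\ge0$ and $a\cdot r=\rho$.

\emph{Step 2: lower bound.}
Let $\eta$ be smooth and compactly supported in $(0,1)\times F(U)$.
In \eqref{eq:approx}, take $\zeta=h\eta$ on the class $j$ and $\zeta=0$ elsewhere.
Then $\nabla\zeta=O(1)$, $\A_t\zeta=O(h)$, and $\ell(\zeta)=0$.
By \eqref{eq:local}, the limit of \eqref{eq:approx} is $\int_\Omega\eta\sum_ir_iK_{ij}=0$.
Hence $Kr=0$ almost everywhere.

No mass concentrates on the seams or at $t=0,1$, since the weak limit of $\lambda$ is $\rho$.
Proposition~\ref{prop:defect} and weak lower semicontinuity therefore give, along the subsequence,
\begin{equation}\label{eq:lsc}
\begin{gathered}
h^{-1}\langle\HJ(I\phi),\lambda\rangle\to\int_\Omega b\cdot r,\qquad
\liminf\|\lambda\|^2\ge\int_\Omega\sum_ia_ir_i^2,\\
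\liminf\|\lambda-\rho\|_1\ge\int_\Omega\sum_ia_i|r_i-\rho| .
\end{gathered}
\end{equation}
By \eqref{eq:gap}, it follows that $\liminf h^{-1}(J_h-\ell(I\phi))\ge\int_\Omega\Phi(r)\ge\int_\Omega E_\kappa$.

\emph{Step 3: upper bound.}
Let $r^*$ be the solution of \eqref{eq:cell} of least norm, which is bounded and measurable.
Fix $\beta\in(0,1)$ and, in each chart, a compact set $S\subset(0,1)\times U$.
Put $Z^\circ:=(1-\beta)(r^*-\rho\one)$ on $S$ and $Z^\circ:=0$ elsewhere.
Let $Z:=Z^\circ*\eta_\delta$, where $\eta_\delta$ is an even nonnegative space-time mollifier of radius $\delta:=\sqrt h$.
Then $a\cdot Z=0$ and $\rho+Z_i\ge\beta\min\rho-C\delta$.

Let $\varepsilon_\delta(q)$ be the sum of $\delta$ and the mean of $|Z^\circ-Z^\circ(q)|$ over the ball $B(q,2\delta)$.
By the Lebesgue differentiation theorem, $\varepsilon_\delta\to0$ in $L^2$ on a bounded neighborhood of $S$.
Since $KZ^\circ=0$, we have
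\[
K(q')Z(q')=\int\big(K(q')-K(s)\big)Z^\circ(s)\,\eta_\delta(q'-s)\,ds .
\]
For $|q'-q|\le\delta$, replacing $Z^\circ(s)$ by the constant $Z^\circ(q)$ changes this integral by $O(\delta\varepsilon_\delta(q))$.
The resulting integral is $O(\delta^2)$, because $\eta_\delta$ is even.
Subtracting the same constant gives $|DZ(q')|\le C\varepsilon_\delta(q)/\delta$.
As $h/\delta=\delta$, we obtain $\|\varpi\|_{L^2}=o(\sqrt h)$.

Define $z$ by \eqref{eq:z} in each chart.
By Propositions~\ref{prop:cons} and~\ref{prop:osc}, $\rho+z$ has residual $o(\sqrt h)$.
Proposition~\ref{prop:repair} yields a feasible pair with $\|\lambda'-\rho-z\|_\infty\to0$ and $R(\lambda',m')=o(h)$.
The function $Z$ varies by $O(\sqrt h)$ over a space-time cell and tends to $Z^\circ$ in $L^2$.
Hence the Riemann sums in \eqref{eq:gap} converge, and
\[
h^{-1}\big(J(\lambda',m')-\ell(I\phi)\big)\to\int_\Omega\Phi(\rho\one+Z^\circ).
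\]
Let $S$ exhaust the charts and let $\beta\to0$.
Together with Step 2, this proves \eqref{eq:expansion} and shows that every profile solves \eqref{eq:cell} almost everywhere.

\emph{Step 4: consequences.}
Since $K\one=0$ and $b\cdot\one=0$, a point belongs to $\Res$ if and only if some $z\in\ker K$ satisfies $a\cdot z=0$ and $b\cdot z>0$.
Thus $\rho\one$ solves \eqref{eq:cell} exactly outside $\Res$.
If $\kappa>0$, then $\Phi$ is strictly convex.
Moreover, \eqref{eq:gap}, \eqref{eq:expansion}, and \eqref{eq:lsc} force $\|\lambda\|^2\to\int_\Omega\sum_ia_ir_i^2$.
Weak convergence and the last inequality in \eqref{eq:lsc} now give (i).

If $\kappa=0$, a feasible vector with positive components can be improved in the direction $z$ at any point of $\Res$.
So every solution has a zero component there, and
\[
\sum_ia_i|r_i-\rho|=2\sum_ia_i(\rho-r_i)_+\ge2a_{\min}\rho .
\]
By \eqref{eq:lsc}, this proves (ii).
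\end{proof}

\section{A parity law for resonant meshes}\label{sec:parity}
We begin with a family of meshes that exists on every closed surface.

\begin{example}
Uniformly subdivide a fixed mesh, split each small triangle at its centroid, and project the vertices to $\X$.
The pattern has three classes: the lattice vertices, with $a_0=\frac23$, and the centroids of the upward and downward triangles, with $a_\pm=\frac16$.
Centroids are never adjacent, so $K_{+-}=0$.
Skew-symmetry and $K\one=0$ then give $K=0$.

Let $\beta_j$ be the barycentric coordinates of an upward triangle, and let $e_j$ be the vectors from its centroid to its vertices.
By \eqref{eq:omega}, the three coefficients $\omega$ at the centroid are $\frac16u\cdot\nabla\beta_j$. Hence
\[
b_+=-b_-=\frac1{12}\sum_{j=1}^3(u\cdot\nabla\beta_j)H[e_j],\qquad b_0=0,\qquad E_0=-6\rho|b_+| .
\]
Let $\theta=0$.
Wherever $b_+\ne0$, all the mass goes in the limit to one class of centroids, on which the profile equals $6\rho$.
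In particular, $\liminf\|\lambda-\rho\|_1\ge\frac53\int_{\{b_+\neq0\}}\rho$.
\end{example}

We now show that resonance is typical.
The \emph{type} of a pattern is its periodic combinatorial structure.
The \emph{placements} of a type, that is, the positions $(y_1,\dots,y_n)$ that realize it, form an open subset of $\R^{2n}$.
A type is \emph{simplicial} if its graph modulo $\Z^2$ has no loops or multiple edges.
It is \emph{degenerate} if $\dim\ker K(u)\ge2$ for all $u$ and all placements.
Define
\[
\Sigma:=\{(t,x)\in\Omega\mid\Hess\phi(\nabla\phi,\nabla\phi)\ne0\}.
\]
This open set is nonempty whenever $\rho_0\ne\rho_1$.
Otherwise, $|\nabla\phi|$ would be constant along each gradient line of $\phi(t,\cdot)$, and boundedness of $\phi$ would force $\nabla\phi\equiv0$.

\begin{theorem}\label{thm:parity}
\begin{enumerate}
\item[(i)] A type is degenerate if $n$ is even, or if it has a periodic proper three-coloring.
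\item[(ii)] If every chart carries a degenerate simplicial type, then, for the given geodesic and almost all placements, $\Res$ contains $\Sigma$ up to a null set.
\item[(iii)] For almost every placement of a nondegenerate type, $(u,H)$ can be resonant only if $u$ lies on one of finitely many lines through the origin.
\item[(iv)] Regard the regular triangular lattice as periodic under a sublattice $\Lambda$ of index $n$.
This type is degenerate if and only if $n$ is even or the three-coloring of the lattice is $\Lambda$-periodic.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A skew-symmetric matrix has even rank, and $K\one=0$. This settles the case of even $n$.
If $z$ is the indicator of a color, its piecewise linear interpolant has mean $\frac13$ on every triangle.
Hence $(K^\top z)_{[w]}=\frac13\int u\cdot\nabla\chi_w=0$.

(ii) If $y_L$ and $y_R$ are the vertices to the left and to the right of the edge from $v$ to $w$, direct integration gives
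\begin{equation}\label{eq:edge}
\omega_{vw}(u)=\tfrac16\det(u,y_L-y_R).
\end{equation}
Fix $(u,H)$ with $H[u]\ne0$, and write $y_i=p_iu+q_iu^\perp$.
By \eqref{eq:edge}, $K$ depends only on $q=(q_1,\dots,q_n)$.
For a simplicial type, the entry $K_{ij}$ of an edge $\{i,j\}$ is a single coefficient \eqref{eq:edge}, and $y_L,y_R$ belong to different classes.
So, for almost every $q$, all these entries are nonzero.

Fix such a $q$ and a nonconstant $z\in\ker K$.
If $e_{ij}$ denotes the edge vector, then
\[
z\cdot b=\frac12\sum_{\text{edges }\{i,j\}}(z_i-z_j)K_{ij}\,H[e_{ij}] .
\]
This is a polynomial in $p$, in which the coefficient of $p_ip_j$ is $-(z_i-z_j)K_{ij}H[u]$.
The graph is connected, so at least one of these coefficients is nonzero.
Thus $(u,H)$ is resonant for almost every placement.
Resonance is a semialgebraic condition on $(u,H,y_1,\dots,y_n)$, so Fubini's theorem applies to the product of $\Sigma$ and the set of placements.
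This proves (ii).

(iii) Some minor of $K$ of order $n-1$ is a nonzero polynomial in $u$ and the placement, homogeneous in $u$.
For almost every placement it vanishes only on finitely many lines.
Off these lines, $\ker K$ is spanned by $\one$, and $b\cdot\one=0$.

(iv) In view of (i), assume that $n$ is odd and that the coloring is not $\Lambda$-periodic.
Consider the unperturbed lattice, with edge vectors $e_1+e_2+e_3=0$ in counterclockwise order.
The $\Lambda$-periodic characters of the lattice diagonalize $K$.
By \eqref{eq:edge}, the character with value $e^{\mathrm i\xi_j}$ at $e_j$ has the eigenvalue
\[
\frac{\mathrm i}3\sum_{j\in\Z/3\Z}\det(u,e_{j+1}-e_{j+2})\sin\xi_j,\qquad\xi_1+\xi_2+\xi_3\equiv0\pmod{2\pi}.
\]
This vanishes for all $u$ only if the three sines are equal.
If the $\xi_j$ are all equal, the character is trivial or is one of the two characters that define the three-coloring.
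Otherwise, two of the $\xi_j$ sum to $\pi$, the third equals $\pi$, and the character has order two.
Our assumptions leave only the trivial character.
Hence $\dim\ker K(u)=1$ for generic $u$, which completes the proof.
\end{proof}

\begin{remark}
Let $\rho_0\ne\rho_1$, and consider the meshes in (ii).
For $\theta=o(h)$, the $L^1$ error is asymptotically at least $2a_{\min}\int_\Sigma\rho>0$.
This bound does not tend to zero as the placement approaches the regular lattice.
By Theorems~\ref{thm:cong} and~\ref{thm:cell}, a vanishing congestion parameter gives convergence in norm on these meshes if and only if $\theta/h\to\infty$.
For the meshes in (iii), $\theta=\kappa h$ already suffices for any $\kappa>0$, provided the velocity takes the exceptional directions only on a null set.
\end{remark}

\section{Two uniform meshes}\label{sec:uniform}
If every vertex of a pattern is a center of symmetry, then $b=0$.
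In that case Theorem~\ref{thm:cell} does not decide what happens without congestion.
We settle the two standard triangulations of a square grid, which both have this symmetry.
In this section, \eqref{eq:data} holds with $\alpha=2$.

\subsection{Parallel diagonals}
Let $F:\R^2/\Z^2\to\X$ be a diffeomorphism, so that $\X$ is a flat or curved torus.
For $1/h\in\mathbb N$, take the vertices $F(h\Z^2)$ and cut all grid squares in the same direction.

\begin{theorem}\label{thm:parallel}
On these meshes with $\theta=0$, one has $\max_k|\lambda_k-\rho(t_k)|_2\le Ch$.
\end{theorem}

\begin{proof}
We first construct an accurate potential.
The star of a vertex can be centered at any $x\in\R^2/\Z^2$, and its six triangles are $x+h\{0,e,e'\}$.
For smooth $\xi$ and $\xi'$, the quantities $|f|/h^2$ and $\nabla I\xi\cdot\nabla I\xi'$ on such a triangle are smooth functions of the difference quotients of $F,\xi,\xi'$.
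They are therefore smooth in $(x,h)$ near $h=0$.
The star is invariant under $(e,e')\mapsto(-e,-e')$, so their sums and weighted averages over the star are even in $h$.
In particular, the area-weighted average of $\nabla I\xi\cdot\nabla I\xi'$ equals $\nabla\xi\cdot\nabla\xi'+O(h^2)$ in every $C^j$ norm.
The constant is proportional to the product of the $C^{j+3}$ norms of $\xi$ and $\xi'$.

Extend $\phi$ smoothly in time.
It follows that $\HJ(I\phi)$ is the restriction to the nodes of a function $G$ with $\|G\|_{C^j(\Omega)}\le C_jh^2$ for all $j$.
Let $\xi$ solve $\partial_t\xi+\nabla\phi\cdot\nabla\xi=-G$ with $\xi(0)=0$.
Then $\xi$ obeys the same bounds, and $\psi:=I(\phi+\xi)$ satisfies
\[
\HJ(\psi)=G+\partial_t\xi+\nabla\phi\cdot\nabla\xi+O(h^4)=O(h^4).
\]

Similarly, if $\chi_v$ is the hat function of $v$, then $hB_k^{I\phi}(\rho(t_k),\chi_v)/|v|$ is smooth and odd in $h$.
So $B_k^{I\phi}(\rho(t_k),\chi_v)/|v|$ is smooth and even in $h$.
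Its value at $h=0$ is $\partial_t\rho$, by Proposition~\ref{prop:cons}(i) with smooth test functions.
Since $\nabla\psi=\nabla I\phi+O(h^2)$, this proves \eqref{eq:cons} with $\alpha=2$.
Propositions~\ref{prop:cons} and~\ref{prop:repair} give a feasible pair with $\lambda'=\rho+O(h^2)$ and $R^\psi(\lambda',m')\le Ch^4$.
By \eqref{eq:gap}, also $R^\psi(\lambda,m)\le Ch^4$.

We now pass to the density.
Set $w:=\lambda-\lambda'$, $M:=\max_k|w_k|_2$, and $d:=(m-\hat\lambda\nabla\psi)-(m'-\hat\lambda'\nabla\psi)$.
By the inverse inequality,
\begin{equation}\label{eq:d}
\|d\|^2\le Ch^4(1+\|\lambda\|_\infty)\le Ch^4(1+M/h).
\end{equation}
Subtracting the two continuity equations gives
\[
(w_{k+1/2}-w_{k-1/2},\zeta)=\tau B_k^\psi(\bar w_k,\zeta)+\tau(d_k,\nabla\zeta),\qquad w_{-1/2}=0 .
\]
For every $\zeta\in\R^V$, the inequality $h|\nabla\zeta|_2\le C|\zeta|_2$ yields
\[
B_k^\psi(\zeta,\zeta)=\int_\X\zeta\nabla\phi\cdot\nabla\zeta+O(h)|\zeta|_2|\nabla\zeta|_2
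=-\frac12\int_\X\zeta^2\Delta\phi+O(|\zeta|_2^2)=O(|\zeta|_2^2).
\]
Taking $\zeta=\bar w_k$, we obtain
\[
|w_{k+1/2}|_2^2-|w_{k-1/2}|_2^2\le C\tau\big(|\bar w_k|_2^2+h^{-2}|d_k|_2^2\big).
\]
The discrete Gronwall inequality and \eqref{eq:d} give $M^2\le C(h^2+hM)$.
Hence $M\le Ch$, which completes the proof.
\end{proof}

\subsection{Alternating diagonals}
Let $\X=\R^2/\Z^2$ be flat, and let $1/h$ be even.
Set $s_v:=(-1)^{i+j}$ for $v=(ih,jh)$, and cut each square along the diagonal that joins its two vertices with $s_v=1$.
This is the Union Jack mesh.

\begin{theorem}\label{thm:jack}
On these meshes, let $\theta=o(h^2)$, for instance $\theta=0$.
Then $J_h=\frac12W_2^2(\rho_0,\rho_1)+O(h^2)$.
However, if $\rho_0\ne\rho_1$, then $\liminf_{h\to0}\|\lambda-\rho\|_1>0$.
\end{theorem}

\begin{proof}
Numerical subscripts of $\phi$ denote spatial derivatives.
Define the admissible potential
\begin{equation}\label{eq:psi}
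\psi_{k,v}:=\phi(t_k,v)-\frac{h^2}{24}s_v\Delta\phi(t_k,v).
\end{equation}
The calculation in Appendix~\ref{sec:stencil} shows that \eqref{eq:cons} holds with $\alpha=2$, and that
\begin{equation}\label{eq:G}
\begin{gathered}
\HJ(\psi)=P+\tfrac12(1+s)h^2G+O(h^3),\qquad\|P\|_{C^1(\Omega)}\le Ch^2,\\
24G:=\Delta|\nabla\phi|^2+\dv(\Delta\phi\,\nabla\phi)+3\big[(\phi_1^2)_{22}+(\phi_2^2)_{11}\big].
\end{gathered}
\end{equation}
By \eqref{eq:gap} and Propositions~\ref{prop:cons} and~\ref{prop:repair}, $J_h=\ell(\psi)+O(h^2)$.
This proves the first assertion.

We claim that $G\not\equiv0$ if $\rho_0\ne\rho_1$.
Expanding \eqref{eq:G} gives $24G=Q(D^2\phi)+L(\nabla\phi,D^3\phi)$, where $L$ is bilinear and
\[
Q(H):=2\tr(H^2)+(\tr H)^2+12H_{12}^2
\]
is positive definite.
Fix $x$, let $H$ and $\Theta$ be the second and third derivatives of $\phi(0,\cdot)$ at $x$, and put $M_t:=(\mathrm{Id}+tH)^{-1}$.
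Along the characteristic $x+t\nabla\phi(0,x)$, the gradient is constant, $D^2\phi=HM_t$, and $D^3\phi=\Theta(M_t\cdot,M_t\cdot,M_t\cdot)$.
So $G$ is a rational function of $t$ along this line.
If $H$ is invertible, this rational function satisfies $24t^2G\to Q(\mathrm{Id})>0$ as $t\to\infty$.
It then cannot vanish identically on $(0,1)$.

It remains to consider $\det D^2\phi(0,\cdot)\equiv0$.
By the Hartman--Nirenberg theorem \cite{hn}, a complete flat surface in $\R^3$ is a cylinder.
Applied to the graph of the bounded function $\phi(0,\cdot)$ over $\R^2$, this gives $\phi(0,x)=g(e\cdot x)$ for a unit vector $e$.
The function $g$ is bounded and nonconstant, so $g''\ne0$ somewhere.
Along the characteristic from such a point, $24t^2G\to Q(ee^\top)>0$.
This proves the claim.

Choose a smooth $\eta$, supported in a small ball of $(0,1)\times\X$, with $c:=\frac23\int_\Omega G\eta>0$.
In a linear chart, the mesh has a pattern with the two classes $s=\pm1$, and $a=(\frac23,\frac13)$.
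Here $K=0$, since $K$ is a skew-symmetric $2\times2$ matrix with $K\one=0$.
Define $z$ by \eqref{eq:z} with $Z:=(\eta,-2\eta)$.
Proposition~\ref{prop:osc} and $\nabla\psi=\nabla I\phi+O(h)$ show that $\rho+\varepsilon z$ has residual $C(h^2+\varepsilon h)$ with respect to $\psi$.
For small $\varepsilon>0$, Proposition~\ref{prop:repair} gives a feasible pair with
\[
\lambda'=\rho+\varepsilon z+O(h),\qquad R^\psi(\lambda',m')\le C(h^4+\varepsilon^2h^2),
\]
where $C$ does not depend on $\varepsilon$.
Since $z$ has zero mass in every cell, $\langle P,z\rangle=O(h^3)$.
Hence $\langle\HJ(\psi),z\rangle=ch^2+O(h^3)$.
Now \eqref{eq:gap} and $J(\lambda,m)\le J(\lambda',m')$ imply
\[
\begin{aligned}
Ch^2\|\lambda-\rho\|_1\ge\langle\HJ(\psi),\lambda-\rho\rangle
&\ge\langle\HJ(\psi),\lambda'-\rho\rangle-R^\psi(\lambda',m')-C\theta\\
&\ge h^2\big(c\varepsilon-C\varepsilon^2-o(1)\big).
\end{aligned}
\]
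Fixing a sufficiently small $\varepsilon$ completes the proof.
\end{proof}

\begin{remark}
The Union Jack mesh is invariant under reflection in the grid lines.
By convexity, a minimizer on the unit square reflects to a minimizer on the torus of side two.
Theorem~\ref{thm:jack} therefore also holds on the unit square, for all distinct positive densities whose even periodic extensions are smooth.
\end{remark}

\section{Conclusions}\label{sec:con}
For the surface DOT scheme, an exact KKT point with an accurate cost can have a density error that does not decrease under refinement.
On patchwise periodic meshes, the first-order mechanism is described by the cell problem \eqref{eq:cell}, and it is generically active when a simplicial pattern has an even number of vertices.
A second-order mechanism separates the two standard triangulations of a square grid.
A congestion parameter with $h\ll\theta\ll1$ removes both effects, which gives a reason for this penalty beyond the gain in speed reported in \cite{clz}.
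Our results assume a smooth positive geodesic.
They do not decide convergence without congestion on unstructured meshes, or on nonresonant patterns other than those of Section~\ref{sec:uniform}.

\appendix
\section{Expansions on the Union Jack mesh}\label{sec:stencil}
We verify \eqref{eq:cons} with $\alpha=2$ and \eqref{eq:G} for the potential \eqref{eq:psi}.
Put $g:=-\Delta\phi/24$.
We have $|v|=h^2(1+s_v/3)$, and every triangle has its right angle at a vertex with $s_v=-1$.
For an edge $e$ parallel to the axis $l\in\{1,2\}$, let $D_e$ be the forward difference quotient, and let $\sigma_e$ be the value of $s$ at the forward endpoint.
On a triangle, $\nabla\psi\cdot\nabla\zeta$ is the sum of $D_e\psi D_e\zeta$ over its two legs.
With all functions evaluated at the midpoint of $e$,
\begin{equation}\label{eq:De}
D_e\psi=\phi_l+2h\sigma_eg+\tfrac1{24}h^2\phi_{lll}+O(h^3).
\end{equation}

\emph{The continuity equation.}
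We have $B_k^\psi(\rho,\zeta)=h^2\sum_eM_eD_e\psi D_e\zeta$, where $M_e$ is the mean of $I\rho$ over the two triangles containing $e$.
Their common centroid is displaced from the midpoint of $e$ by $-\sigma_eh/6$ along the axis $l$.
Hence
\[
M_eD_e\psi=\rho\phi_l+h\sigma_ew_l+O(h^2),\qquad w_l:=2\rho g-\tfrac16\phi_l\,\partial_l\rho .
\]
The remainder contributes $O(h^2)|\nabla\zeta|_1$.
At $v$, the forward edges have $\sigma_e=-s_v$ and the backward edges have $\sigma_e=s_v$.
Summation by parts thus turns the other two terms into
\[
h^2\sum_v\zeta_v\big[-\dv(\rho\nabla\phi)+2s_v(w_1+w_2)+O(h^2)\big].
\]
Since $2(w_1+w_2)=-\frac13\dv(\rho\nabla\phi)=\frac13\partial_t\rho$, this equals $(\partial_t\rho,\zeta)+O(h^2)|\zeta|_1$, as required.

\emph{The Hamilton--Jacobi operator.}
By \eqref{eq:De}, $(D_e\psi)^2=\phi_l^2+4h\sigma_eg\phi_l+h^2c_l+O(h^3)$, where $c_l$ is smooth and independent of $\sigma_e$.
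The sum of $(D_e\psi)^2$ over the two edges at $v$ in the direction $l$ is therefore
\[
S_l(v)=2\phi_l^2+h^2\big[\tfrac14(\phi_l^2)_{ll}+2c_l-4s_v(g\phi_l)_l\big]+O(h^3).
\]
If $s_v=-1$, the mean of $\frac12|\nabla\psi|^2$ over the four triangles at $v$ is $\frac14\sum_lS_l(v)$.
If $s_v=1$, the mean over the eight triangles is $\frac1{16}\sum_l[2S_l(v)+S_l(v_l^+)+S_l(v_l^-)]$, where $v_l^\pm$ are the neighbors of $v$ in the direction perpendicular to $l$.
Both means contain the smooth part
\[
\tfrac12|\nabla\phi|^2+h^2\sum_l\big[\tfrac1{16}(\phi_l^2)_{ll}+\tfrac12c_l\big].
\]
Up to $O(h^3)$, what remains is $h^2\dv(g\nabla\phi)$ if $s_v=-1$, and $\frac18h^2[(\phi_1^2)_{22}+(\phi_2^2)_{11}]$ if $s_v=1$.
The time discretization adds $\partial_t\phi+h^2s_v\partial_tg$, a smooth term of order $\tau^2$ that is independent of $s_v$, and $O(h^3)$.
The terms of order zero cancel by \eqref{eq:geo}.
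The difference between the two classes is thus $h^2$ times
\[
2\partial_tg-\dv(g\nabla\phi)+\tfrac18\big[(\phi_1^2)_{22}+(\phi_2^2)_{11}\big].
\]
Since $\partial_tg=\frac1{48}\Delta|\nabla\phi|^2$, this is the function $G$ in \eqref{eq:G}.

\small
\begin{thebibliography}{99}
\bibitem{allaire} G. Allaire. Homogenization and two-scale convergence. \emph{SIAM J. Math. Anal.}, 23:1482--1518, 1992.
\bibitem{bs} P. Bakhvalov and M. Surnachev. On the order of accuracy of finite-volume schemes on unstructured meshes. arXiv:2404.04157.
\bibitem{bb} J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem. \emph{Numer. Math.}, 84:375--393, 2000.
\bibitem{clz} L. Chen, Y. Lin, and Y. Zhou. An efficient augmented Lagrangian framework for dynamic optimal transport on surfaces based on second-order cone programming reformulation. arXiv:2506.08988.
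\bibitem{cordero} D. Cordero-Erausquin. Sur le transport de mesures p\'eriodiques. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 329:199--202, 1999.
\bibitem{dl} R. J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. \emph{Invent. Math.}, 98:511--547, 1989.
\bibitem{dziuk} G. Dziuk. Finite elements for the Beltrami operator on arbitrary surfaces. In \emph{Lecture Notes in Math.} 1357, pages 142--155. Springer, 1988.
\bibitem{fdcp} E. Facca, S. Daneri, F. Cardin, and M. Putti. Numerical solution of Monge--Kantorovich equations via a dynamic formulation. arXiv:1709.06765.
\bibitem{gkm} P. Gladbach, E. Kopfer, and J. Maas. Scaling limits of discrete optimal transport. arXiv:1809.01092.
\bibitem{gkmp} P. Gladbach, E. Kopfer, J. Maas, and L. Portinale. Homogenisation of dynamical optimal transport on periodic graphs. arXiv:2110.15321.
\bibitem{hn} P. Hartman and L. Nirenberg. On spherical image maps whose Jacobians do not change sign. \emph{Amer. J. Math.}, 81:901--920, 1959.
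\bibitem{il} S. Ishida and H. Lavenant. Quantitative convergence of a discretization of dynamic optimal transport using the dual formulation. arXiv:2312.12213.
\bibitem{lav} H. Lavenant. Unconditional convergence for discretizations of dynamical optimal transport. \emph{Math. Comp.}, 90:739--786, 2021.
\bibitem{lccs} H. Lavenant, S. Claici, E. Chien, and J. Solomon. Dynamical optimal transport on discrete surfaces. \emph{ACM Trans. Graph.}, 37(6):Article 250, 2018.
\bibitem{nt} A. Natale and G. Todeschi. Computation of optimal transport with finite volumes. \emph{ESAIM Math. Model. Numer. Anal.}, 55:1847--1871, 2021.
\bibitem{nt2} A. Natale and G. Todeschi. A mixed finite element discretization of dynamical optimal transport. arXiv:2003.04558.
\end{thebibliography}
\end{document}
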